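\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{natbib}
\usepackage{parskip}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Pcal}{\mathcal{P}}
\newcommand{\norm}[1]{\|#1\|_2}
\newcommand{\Reg}{\mathsf{Regret}^T}

\title{Pricing with Resource Constraints: A Short Proof of Logarithmic Regret without Non-degeneracy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit multi-product dynamic pricing with known linear demand and limited resources. Ao, Jiang and Simchi-Levi showed that their Boundary Attracted Re-solve Method has logarithmic regret even when the fluid problem is degenerate. We give a proof of this theorem that takes less than a page. It rests on one inequality that holds for every realization of demand, including those that make the remaining sales plan infeasible. No conditioning on a good event is needed, and one calculation replaces the three cases of the original proof. The bound is explicit, holds for every positive rounding parameter, and is linear rather than quadratic in the number of products. Two examples show that a convention on price limits, implicit in the original proof, cannot be dropped, and that the logarithmic term is necessary.
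\end{abstract}

\section{Introduction}

A seller with fixed stocks of several resources must set prices that weigh today's revenue against the value of the remaining stock. The standard approach replaces random demand by its mean, solves the resulting fluid problem, and solves it again as the stocks change \citep{gallego1994,jasin2014}.

Such policies are usually analyzed by showing that the same constraints stay binding for most of the horizon, which requires a non-degeneracy condition. The first main result of \citet[Theorem 2.1]{ao2025} removes this condition. Their policy closes each product whose planned demand is small, and its regret is $O(\log T)$. The proof compares hybrid policies and treats separately the periods in which none, all, or some of the products are closed. It also conditions on the noise being small, and then corrects for the bias that this introduces. We prove the theorem, for the same algorithm and the same benchmark, without the cases or the conditioning.

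\subsection{Preliminaries}

The model is that of \citet{ao2025}. A seller offers $n$ products over $T$ periods. The products use $m$ resources according to a consumption matrix $A\in\R_+^{m\times n}$, and the initial capacities are $c^1=C\in\R_+^m$. In period $t$ the seller posts a price vector $p^t$ from a compact set $\Pcal\subset\R_+^n$, for instance a box $[L,U]^n$, and receives demand $d^t=f(p^t)+\epsilon^t\in\R_+^n$. We write $\E_t$ and $\P_t$ for expectation and probability given the history up to the choice of $p^t$.

\begin{assumption}[Linear demand, sub-Gaussian noise]\label{ass:model}
The mean demand $f:\Pcal\to\R_+^n$ is $f(p)=\alpha+Bp$, with $B+B^\top$ negative definite. The noise satisfies $\E_t[\epsilon^t]=0$ and $\P_t(|\epsilon_i^t|\ge\lambda)\le 2\exp(-\lambda^2/(2\sigma^2))$ for all $i$ and all $\lambda\ge0$.
\end{assumption}

Integrating the tail gives $\E_t\norm{\epsilon^t}^2\le4n\sigma^2$. Since demand is nonnegative, a product with zero mean demand almost surely receives no demand.

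If $Ad^t\le c^t$, the sales are $y^t=d^t$. Otherwise the seller serves any $y^t$ with $0\le y^t\le d^t$ and $Ay^t\le c^t$; our bound holds for every such rationing rule. The revenue is $\rho_t=(p^t)^\top y^t\ge0$, and $c^{t+1}=c^t-Ay^t$.

Define the quadratic
\[
r(x)=x^\top B^{-1}(x-\alpha),\qquad x\in\R^n,
\]
so that $r(f(p))=p^\top f(p)$. It is strictly concave, because $v^\top B^{-1}v=w^\top Bw<0$ when $v=Bw\neq0$. The fluid problem in period $t$ is
\begin{equation}\label{eq:fluid}
V_t=\max\{r(x):\ x\in f(\Pcal),\ (T-t+1)Ax\le c^t\},
\end{equation}
and the regret of a policy $\pi$ is $\Reg(\pi)=TV_1-\E\sum_{t=1}^T\rho_t$.

The analysis of \citet{ao2025} treats the price limits as non-binding. We state this convention explicitly.

\begin{assumption}[Non-binding price limits]\label{ass:slack}
In every state that Algorithm~\ref{alg} reaches, (a) the value of \eqref{eq:fluid} is unchanged when $x\in f(\Pcal)$ is relaxed to $x\ge0$, and (b) the demand targeted by the algorithm lies in $f(\Pcal)$.
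\end{assumption}

Part (b) only says that the algorithm can be run. Part (a) is used in all three cases of the original proof, which accepts a nonnegative demand vector as feasible once it meets the resource constraints. Without (a) the theorem is false (Proposition~\ref{prop:floor}). The assumption places no condition on degeneracy of the resource constraints. For example, if $B$ is diagonal and $f(\Pcal)=\prod_i[0,\alpha_i]$, it holds for all $A$ and $C$, since the relaxed optimum has $x_i\le\alpha_i/2$.

\subsection{Main Results and Contributions}

\textbf{A Short Proof of Logarithmic Regret}. \citet{ao2025} bound the regret by $O(\zeta^2n^2\norm{B^{-1}}\log T)$ for a rounding parameter $\zeta\ge4\sigma^2$. Theorem~\ref{thm:main} recovers this with $n$ in place of $n^2$, and gives an explicit bound for every $\zeta>0$. The proof uses the expansion of a quadratic, a union bound and a telescoping sum, and it quotes no earlier result. It concerns the full-information theorem; the two learning theorems of that paper are not reproved here.

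\textbf{Limits of the Statement}. When a price limit binds, every policy can have regret $\Omega(\sqrt T)$. When it does not, the algorithm can still have regret of order $\sigma^2\log T$. These examples explain the form of the theorem and are not used in its proof.

\subsection{Other Related Literature}

Two lines of work are close to this paper: (i) re-solving for price-based revenue management; (ii) one-step regret analysis under degeneracy.

\textbf{Re-solving for pricing}. \citet{jasin2014} obtained logarithmic regret under non-degeneracy, using a correction that spreads each demand shock over the remaining periods. \citet{wang2022} proved constant regret relative to the optimal policy, and a logarithmic gap between that policy and the fluid value. \citet{balseiro2024} give a unified treatment of certainty-equivalent control. The known-demand result of \citet{ao2026} concerns a different policy, which solves the fluid problem once and then corrects for cumulative residuals, under a margin condition on the initial fluid price.

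\textbf{One-step analysis under degeneracy}. Thresholding a re-solved solution appears in \citet{bumpensanti2020}. Charging regret one period at a time against a relaxation is the method of \citet{vera2021} and \citet{jiang2022}. The latter also introduced boundary attraction, in order to turn one period's optimal solution into a feasible solution for the next. We use these ideas. Our comparison vector $z$ is the one that \citet{ao2025} build coordinate by coordinate in their third case. What we add is inequality \eqref{eq:key}, which lets us use $z$ whether or not it is feasible.

\textbf{Notation}. Vector inequalities are coordinatewise, so $z\not\ge0$ means that some coordinate of $z$ is negative. We write $\norm{\cdot}$ for the Euclidean and spectral norms, and $\mathbf 1\{\cdot\}$ for an indicator.

\section{Algorithm and Logarithmic Regret}

Algorithm~\ref{alg} is the policy of \citet{ao2025}. It solves the fluid problem in each period and closes the products whose planned demand is below a threshold.

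\begin{algorithm}[ht]
\caption{Boundary attracted re-solve method \citep{ao2025}}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $C$, $A$, $f$ and a rounding parameter $\zeta>0$.
\FOR{$t=1,\dots,T$}
\STATE Let $x^t$ solve \eqref{eq:fluid}.
\STATE Put $u_i^t=x_i^t$ if $x_i^t\ge\zeta(T-t+1)^{-1/2}$, and $u_i^t=0$ otherwise.
\STATE Post the price $p^t$ with $f(p^t)=u^t$.
\STATE Receive $d^t=u^t+\epsilon^t$, sell $y^t$, and put $c^{t+1}=c^t-Ay^t$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The additive term of our bound involves the constant
\begin{equation}\label{eq:M}
M=\sup\{r(z)+p^\top(x-z):\ p\in\Pcal,\ x\in f(\Pcal),\ z\in\R^n\}.
\end{equation}
It is finite because $r$ is a strictly concave quadratic and $\Pcal$ is compact. It does not depend on $T$, $A$ or $C$. Taking $z=0$ and $z=x$ shows that $p^\top x\le M$ and $r(x)\le M$ for all $p\in\Pcal$ and $x\in f(\Pcal)$.

\begin{theorem}\label{thm:main}
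Under Assumptions~\ref{ass:model} and~\ref{ass:slack}, for every $\zeta>0$ and $T\ge1$, the policy $\pi$ of Algorithm~\ref{alg} satisfies
\[
\Reg(\pi)\le n(\zeta^2+4\sigma^2)\norm{B^{-1}}(1+\log T)+M\Big(1+\frac{128\,n\sigma^4}{\zeta^4}\Big).
\]
In particular, if $\zeta\ge4\sigma^2$, then $\Reg(\pi)=O(\zeta^2n\norm{B^{-1}}\log T)$.
\end{theorem}

The second statement follows because $\zeta\ge4\sigma^2$ gives $\zeta^2+4\sigma^2\le(1+1/(4\sigma^2))\zeta^2$. As in the original proof, $O(\cdot)$ absorbs a term independent of $T$ and a factor depending on $\sigma$. That factor can be replaced by $2$ when $\zeta\ge1$, and Proposition~\ref{prop:log} shows that it cannot be an absolute constant in general.

The complete proof is in Appendix~\ref{app:main} and has three steps. Suppose that $k=T-t$ periods follow the current one, and drop the superscript $t$. The fluid plan is to sell $(k+1)x$ in total. After demand $d$, what is left of the plan is $z=((k+1)x-d)/k$ per period. \textbf{Step I}: for every realization of $d$,
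\begin{equation}\label{eq:key}
\rho_t+kV_{t+1}\ \ge\ p^\top d+k\,r(z)-(k+1)M\,\mathbf 1\{z\not\ge0\}.
\end{equation}
\textbf{Step II}: since $u+k\,\E_t z=(k+1)x$, the mean of $p^\top d+k\,r(z)$ equals $(k+1)V_t$ up to second-order terms, which are $O(1/k)$. \textbf{Step III}: the threshold makes the event $z\not\ge0$ exponentially unlikely in $k$. Summing over $t$ gives the theorem.

The argument is simpler than that of \citet[Appendix A]{ao2025} in three respects. (i) The quantity $p^\top d+k\,r(z)$ is bounded above over all $d$, although $p^\top d$ need not be. We can therefore keep it when $z$ is infeasible and average it under the true law of the noise. This removes the conditioning on a good event and both Cauchy--Schwarz corrections. (ii) Rounding and noise enter through the single deviation $d-x$, so their first-order effects cancel together, whichever products are closed. This removes the three cases and the block expansion of the quadratic form. (iii) The fluid values telescope directly, so no hybrid policies are defined. The indicator in \eqref{eq:key} also pays for sales lost in stock-outs, with no further argument.

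\section{Lower Bounds with and without a Binding Price Limit}

Both examples use one product and one resource, with
\begin{equation}\label{eq:example}
A=1,\qquad C=2T,\qquad f(p)=8-p,\qquad \epsilon^t=s_t\min\{\sigma,f(p^t)\},\qquad y^t=\min\{d^t,c^t\}.
\end{equation}
Here $0<\sigma\le1/2$, and the $s_t$ are independent uniform signs. Demand is nonnegative, and the tail bound in Assumption~\ref{ass:model} holds because $|\epsilon^t|\le\sigma$ and $2e^{-1/2}>1$. In both examples $r(x)=x(8-x)$ and $V_1=12$.

The first example is a pricing version of the familiar square-root gap of a degenerate fluid relaxation \citep[see][]{bumpensanti2020,vera2021}.

\begin{proposition}\label{prop:floor}
In instance \eqref{eq:example} with $\Pcal=[6,8]$, every policy has regret $\Omega(\sigma\sqrt T)$.
\end{proposition}

Here $f(\Pcal)=[0,2]$, so Algorithm~\ref{alg} is well defined and only Assumption~\ref{ass:slack}(a) fails. Thus every proof of the theorem needs some condition on the price limits. The second example is in the spirit of the logarithmic gap of \citet{wang2022}.

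\begin{proposition}\label{prop:log}
In instance \eqref{eq:example} with $\Pcal=[0,8]$ and $0<\zeta\le1$, both assumptions hold, and Algorithm~\ref{alg} has regret at least $\frac12\sigma^2\log T$.
\end{proposition}

For $\zeta=4\sigma^2$ this lower bound equals $\zeta^2\log T/(32\sigma^2)$. The constant in the original bound must therefore depend on $\sigma$ as $\sigma\to0$. Both proofs are in Appendix~\ref{app:examples}.

\section{Conclusions}

We have given a short analysis of the Boundary Attracted Re-solve Method, with two outcomes.
\begin{enumerate}
\item \textbf{Logarithmic regret}: one pathwise inequality yields the full-information theorem of \citet{ao2025}, with explicit constants and a leading term linear in $n$.
\item \textbf{Price limits}: degeneracy among the resource constraints plays no role in the proof, whereas a price limit that binds together with a resource can force regret of order $\sqrt T$.
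\end{enumerate}
The proof uses the rounding rule only to bound $\norm{u-x}$ and the probability that $z\not\ge0$. It may therefore also be useful for policies that price from estimated demand.

\newpage
\appendix

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

Fix $t<T$, put $k=T-t$, and drop the superscript $t$ from $x,u,p,d,\epsilon$. Thus $V_t=r(x)$ and $d=u+\epsilon$. Let
\[
z=x+\frac{x-d}{k},\qquad G=p^\top d+k\,r(z).
\]

\paragraph{Step I: the pathwise inequality \eqref{eq:key}.}
Suppose $z\ge0$. Since $Ad+kAz=(k+1)Ax\le c^t$ and $Az\ge0$, the demand is served in full and $kAz\le c^{t+1}$. Assumption~\ref{ass:slack}(a) gives $V_{t+1}\ge r(z)$, so $\rho_t+kV_{t+1}\ge G$.

If $z\not\ge0$, the left side of \eqref{eq:key} is nonnegative, since $V_{t+1}\ge r(0)=0$. The right side is nonpositive, since $d=x+k(x-z)$ and \eqref{eq:M} give
\[
G=p^\top x+k\big[r(z)+p^\top(x-z)\big]\le(k+1)M.
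\]

\paragraph{Step II: the mean of $G$.}
Put $\beta=\norm{B^{-1}}$. For every $v\in\R^n$ we have $r(x+v)\ge r(x)+\nabla r(x)^\top v-\beta\norm{v}^2$. Apply this to the two terms of $\E_tG=r(u)+k\,\E_t r(z)$, with $v=u-x$ and $v=(x-d)/k$. The gradient terms cancel because $\E_td=u$, leaving
\begin{equation}\label{eq:mean}
(k+1)V_t-\E_tG\le\beta\norm{u-x}^2+\frac\beta k\,\E_t\norm{d-x}^2
=\frac\beta k\Big((k+1)\norm{u-x}^2+\E_t\norm{\epsilon}^2\Big)
\le\frac{\beta n(\zeta^2+4\sigma^2)}{k}.
\end{equation}
The last step uses $|u_i-x_i|\le\zeta/\sqrt{k+1}$.

\paragraph{Step III: the probability that $z\not\ge0$.}
If $z_i<0$, then $d_i>(k+1)x_i\ge0$. A closed product almost surely has no demand, so product $i$ is open and $u_i=x_i\ge\zeta/\sqrt{k+1}$. Hence $\epsilon_i>kx_i\ge\frac12\zeta\sqrt{k+1}$. With $\theta=\zeta^2/(8\sigma^2)$, a union bound gives
\begin{equation}\label{eq:tail}
\P_t(z\not\ge0)\le2n\,e^{-\theta(k+1)}.
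\end{equation}

\paragraph{Wrap-up.}
Take expectations in \eqref{eq:key} and insert \eqref{eq:mean} and \eqref{eq:tail}:
\[
\E\big[(k+1)V_t-kV_{t+1}-\rho_t\big]\le\frac{\beta n(\zeta^2+4\sigma^2)}{k}+2nM(k+1)e^{-\theta(k+1)}.
\]
Sum over $t=1,\dots,T-1$. The left side telescopes to $\Reg(\pi)-\E[V_T-\rho_T]$, and $V_T-\rho_T\le M$. On the right, $\sum_{k<T}1/k\le1+\log T$ and $\sum_{j\ge1}je^{-\theta j}=(2\sinh(\theta/2))^{-2}\le\theta^{-2}$. Therefore
\[
\Reg(\pi)\le\beta n(\zeta^2+4\sigma^2)(1+\log T)+M+2nM\theta^{-2},
\]
which is the stated bound. \qed

\begin{remark}
A fourth moment suffices for the logarithmic rate. If the tail assumption is replaced by $\E_t\epsilon_i^4\le\kappa^4$, then \eqref{eq:mean} holds with $\kappa^2$ in place of $4\sigma^2$. Markov's inequality replaces the right side of \eqref{eq:tail} by $16n\kappa^4\zeta^{-4}(k+1)^{-2}$, and the sum is again $O(\log T)$.
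\end{remark}

\section{Proofs of the Lower Bounds}\label{app:examples}

\subsection{Proof of Proposition \ref{prop:floor}}

Let $u^t=f(p^t)\in[0,2]$ and $S=\E\sum_ty^t$. We have $p^t=6+(2-u^t)$ and $\E_ty^t\le u^t\le2$, so
\[
\E\sum_t\rho_t\le6S+2\,\E\sum_t(2-u^t)\le6S+2(2T-S).
\]
As $TV_1=12T$, the regret is at least $4(2T-S)$. At any price, $d^t\le2+\sigma s_t$. Total sales are therefore at most $\min\{2T,\,2T+\sigma\sum_ts_t\}$. By symmetry of the signs, $2T-S\ge\frac\sigma2\,\E|\sum_ts_t|=\Omega(\sigma\sqrt T)$. \qed

\subsection{Proof of Proposition \ref{prop:log}}

Assumption~\ref{ass:slack} holds because $f(\Pcal)=[0,8]$ and $r$ is maximized at $4$. Put $k=T-t$ and $b_t=c^t/(k+1)$. Then $V_t=h(b_t)$, where $h(b)=r(\min\{b,4\})$ is concave and nondecreasing. With the convention $V_{T+1}=0$, the regret is $\sum_{t=1}^T\E\delta_t$, where
\[
\delta_t=(k+1)V_t-\E_t[\rho_t+kV_{t+1}].
\]
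Let $\bar y=\E_ty^t\le u^t$. Then $\E_t\rho_t=(8-u^t)\bar y\le r(\bar y)\le h(\bar y)$. It follows that $\delta_t\ge0$, by Jensen's inequality when $k\ge1$ and by monotonicity when $k=0$.

Suppose $t<T$ and $b_t\in[1,3]$. Then $u^t=x^t=b_t$ and $d^t=b_t+\sigma s_t\le2b_t\le c^t$. Hence $b_{t+1}=b_t-\sigma s_t/k\in[0,4]$, and
\[
\delta_t=k\,r(b_t)-k\,\E_t\,r(b_t-\sigma s_t/k)=\sigma^2/k.
\]
Since $b_1=2$, all the $b_t$ lie in $[1,3]$ whenever $\max_{t<T}|\sum_{j\le t}\sigma s_j/(T-j)|\le1$. By Kolmogorov's maximal inequality, this event has probability at least $1-\sigma^2\sum_{k\ge1}k^{-2}\ge1/2$. The regret is therefore at least $\frac12\sigma^2\sum_{k=1}^{T-1}1/k\ge\frac12\sigma^2\log T$. \qed

\end{document}
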